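\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Atm}{\mathit{Atm}}
\newcommand{\Agt}{\mathit{Agt}}
\newcommand{\Cxt}{\mathit{Cxt}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\CB}{\mathbf{CB}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\MBC}{\mathbf{M}_{\mathit{BC}}}
\newcommand{\Rel}[1]{\mathrel{\mathcal{R}_{#1}}}

\title{Belief Bases as Truth Assignments:\\
A Short Proof of the Universal Context Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Lorini's theorem that, for the basic epistemic
language, the universal context of multi-agent belief bases has the same
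validities as the class of all belief base models, both with and without
belief correctness. The proof is one induction on formulas, in the style of
the canonical truth lemma, and the only outside result it uses is
propositional compactness. It shows that a model can be moved into the
universal context by making its implicit beliefs explicit. We also obtain
(i) short derivations of the equivalence with Kripke semantics and of the
PSPACE lower bound for model checking, and (ii) a counterexample to the claim
that the universal context and coherent belief structures agree on the
language with `only believing'.
\end{abstract}

\section{Introduction}

Hierarchies of beliefs have been represented by type spaces since the work of
Harsanyi \cite{Harsanyi}. Mertens \& Zamir \cite{MZ} constructed a universal
space of such hierarchies, and Fagin et al.\ \cite{FHV} gave a qualitative
counterpart for epistemic logic. Both constructions add one order of belief at
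a time.

Lorini \cite{Lorini19} proposed a direct definition, based on the belief base
semantics of \cite{Lorini18}. A state assigns a set of formulas to each agent,
and the agent considers possible those states of a given \emph{context} that
satisfy her set. The \emph{universal context} consists of all states. The
central result \cite[Theorem 13]{Lorini19} says that a formula of the basic
epistemic language is valid in the universal context exactly when it is valid
in all contexts, and that the same holds when beliefs are required to be
correct.

When the context can be chosen freely, unwanted states can be left out of it.
This freedom is used, together with filtration and fresh atoms, in the
equivalence proofs of \cite{LoriniRethinking}. In the universal context every
unwanted state has to be excluded by the belief bases themselves. The argument
in \cite{Lorini19} converts a model into a Kripke model, filtrates it,
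unravels the result into a finite tree, labels the nodes with formulas,
controls the remaining atoms by iterated mutual belief, and appeals to a
bounded bisimulation. The case of correct beliefs is left as analogous.
Moreover, the bisimulation step does not hold as written, as we explain in
Section~\ref{sec:univ}. The universal context has since been used in model
checking \cite{LLS}, but we know of no other proof of the theorem.

Our aim is to prove both cases of the theorem without any of these
constructions. We rely on two observations. First, states are precisely the
truth assignments of propositional logic, with belief formulas counted as
letters. Second, if an agent's belief base contains all valid formulas, then
every state she considers possible satisfies them. Thus the validities
themselves exclude the unwanted states.

The induction that exploits these observations is the one used for the truth
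lemma of canonical models, which goes back to Makinson \cite{Makinson} and to
Lemmon \& Scott (see \cite[Section 4.2]{BRV}). Treating modal formulas by
means of truth assignments is also an established idea \cite{Loparic,AP}. The
closest statement we know is due to Artemov \cite[Theorem 2]{Artemov}: over
S5$^n$, the maximal consistent extensions of a set of assumptions obey the
truth lemma exactly when that set admits necessitation. Our contribution is to
notice that this kind of argument runs inside the universal context, whose
states need not respect any modal principle. None of these earlier results is
assumed in our proof.

Section~\ref{sec:sem} recalls the semantics. Section~\ref{sec:univ} presents
the key lemma and the theorem. Section~\ref{sec:only} shows that a further
equivalence stated in \cite{Lorini19}, concerning `only believing', is false.
Section~\ref{sec:mc} recovers the lower bound for model checking, and
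Section~\ref{sec:concl} concludes. Proofs not given in the text are in the
appendix.

\section{Belief base semantics}\label{sec:sem}

The definitions below are those of \cite{Lorini19}, with one change of
notation. That paper has a language $\Lang_0$ with explicit belief operators
$\triangle_i$ and a language $\Lang_{\mathsf{EL}}$ with implicit belief
operators $\Box_i$. Their grammars differ only in the symbol for the operator.
We write $\Box_i$ in both, and keep the two meanings apart by using two
satisfaction signs: $\Vdash$ for the explicit reading and $\models$ for the
implicit one.

\subsection{Multi-agent belief bases}

Fix a countably infinite set $\Atm$ of atoms and a set $\Agt=\{1,\ldots,n\}$
of agents. The basic epistemic language $\Lang$ is given by
\[
\varphi ::= p \mid \neg\varphi \mid \varphi\wedge\varphi \mid \Box_i\varphi
\qquad (p\in\Atm,\ i\in\Agt).
\]
The other connectives are the usual abbreviations, and $\Diamond_i$ stands for
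$\neg\Box_i\neg$.

\begin{definition}[Multi-agent belief base]
A multi-agent belief base (MBB) $B=(B_1,\ldots,B_n,V)$ consists of arbitrary,
possibly infinite, sets $B_i\subseteq\Lang$ and $V\subseteq\Atm$. The relation
$\Vdash$ treats $\neg$ and $\wedge$ classically, and
\[
B\Vdash p \iff p\in V,
\qquad\qquad
B\Vdash\Box_i\alpha \iff \alpha\in B_i .
\]
We write $B\Vdash\Sigma$ if $B\Vdash\alpha$ for all $\alpha\in\Sigma$, and
call $B$ correct if $B\Vdash B_i$ for all $i\in\Agt$. The sets of all MBBs and
of all correct MBBs are $\BB$ and $\CB$.
\end{definition}

Call the formulas $p$ and $\Box_i\alpha$ \emph{letters}. Every formula is a
Boolean combination of letters, and to choose an MBB is to choose, without any
constraint, a truth value for each letter. So $\BB$ is the set of all truth
assignments to the letters. A \emph{tautology} is a formula true under all of
them. The compactness theorem of propositional logic therefore reads as
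follows.\footnote{For completeness, here is the usual proof. If there are no
such $\alpha_1,\ldots,\alpha_k$, every finite subset of
$\Sigma\cup\{\neg\psi\}$ is satisfiable. Go through the countably many
letters, adding each letter or its negation so as to preserve this property.
The resulting assignment satisfies $\Sigma\cup\{\neg\psi\}$, because each
formula depends on finitely many letters.}

\begin{quote}
\emph{Compactness.} If $B\Vdash\psi$ for every MBB $B$ with $B\Vdash\Sigma$,
then $(\alpha_1\wedge\dots\wedge\alpha_k)\to\psi$ is a tautology for some
$k\geq0$ and $\alpha_1,\ldots,\alpha_k\in\Sigma$.
\end{quote}
Here and below, an implication with $k=0$ premises is read as its conclusion.

\subsection{Models and validity}

Implicit belief is evaluated relative to a set of MBBs.

\begin{definition}[Multi-agent belief model]
A model is a pair $(B,\Cxt)$ of an MBB $B=(B_1,\ldots,B_n,V)$ and a context
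$\Cxt\subseteq\BB$. We call $B'$ an $i$-alternative of $B$, and write
$B\Rel{i}B'$, if $B'\Vdash B_i$. The relation $\models$ treats $\neg$ and
$\wedge$ classically, and
\begin{align*}
(B,\Cxt)\models p &\iff p\in V,\\
(B,\Cxt)\models\Box_i\varphi &\iff
(B',\Cxt)\models\varphi\text{ for all }B'\in\Cxt\text{ with }B\Rel{i}B'.
\end{align*}
The class of all models is $\MM$. The class $\MBC$ of models with belief
correctness consists of those with $B\in\Cxt\subseteq\CB$.
\end{definition}

We write $\models_{\MM}\varphi$ (resp.\ $\models_{\MBC}\varphi$) if $\varphi$
holds in every model of $\MM$ (resp.\ $\MBC$).

\section{Universal context}\label{sec:univ}

The \emph{universal context} is $\BB$, and the \emph{universal context with
belief correctness} is $\CB$. (They are also written $\BB_\top$ and $\CB_\top$
in \cite{Lorini19}.) For $U\in\{\BB,\CB\}$, we write $\models_U\varphi$ if
$(B,U)\models\varphi$ for all $B\in U$.

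We need one rule of modal logic, named as in \cite{Chellas}. It is stated for
all $i\in\Agt$ and $k\geq0$, and its case $k=0$ is necessitation:
\begin{equation}\tag{RK}
\frac{(\alpha_1\wedge\dots\wedge\alpha_k)\to\psi}
     {(\Box_i\alpha_1\wedge\dots\wedge\Box_i\alpha_k)\to\Box_i\psi}.
\end{equation}
The key lemma gives a condition under which the explicit and the implicit
reading of a formula agree.

\begin{lemma}\label{lem:key}
Let $\Lambda\subseteq\Lang$ contain all tautologies and be closed under
\textup{(RK)}. Let $U$ be a context that contains every MBB $B$ with
$B\Vdash\Lambda$. Then, for every such $B$ and every $\varphi\in\Lang$,
\[
(B,U)\models\varphi\iff B\Vdash\varphi .
\]
\end{lemma}

We apply it to the MBB in which the agents explicitly believe whatever they
implicitly believed in a given model.

\begin{definition}[Explicit form]\label{def:star}
The explicit form of a model $(B,\Cxt)$, with $B=(B_1,\ldots,B_n,V)$, is the
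MBB $B^*=(B_1^*,\ldots,B_n^*,V)$ where
\[
B_i^*=\{\psi\in\Lang : (B,\Cxt)\models\Box_i\psi\}.
\]
\end{definition}

The next theorem says that the explicit form, placed in the universal context,
satisfies the same formulas as the original model.

\begin{theorem}\label{thm:transfer}
Let $(B,\Cxt)\in\MM$ have explicit form $B^*$, and let $\varphi\in\Lang$.
Then,
\begin{itemize}
\item $(B,\Cxt)\models\varphi$ if and only if $(B^*,\BB)\models\varphi$;
\item if $(B,\Cxt)\in\MBC$, then $B^*\in\CB$, and $(B,\Cxt)\models\varphi$ if
and only if $(B^*,\CB)\models\varphi$.
\end{itemize}
\end{theorem}

Thus a formula that fails in some model of $\MM$ (resp.\ $\MBC$) fails at some
point of $\BB$ (resp.\ $\CB$). The converse holds by definition, since
$(B,\BB)\in\MM$ for $B\in\BB$ and $(B,\CB)\in\MBC$ for $B\in\CB$. This gives
the main theorem.

\begin{theorem}[{\cite[Theorem 13]{Lorini19}}]\label{thm:main}
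For every $\varphi\in\Lang$,
\begin{itemize}
\item $\models_{\MM}\varphi$ if and only if $\models_{\BB}\varphi$;
\item $\models_{\MBC}\varphi$ if and only if $\models_{\CB}\varphi$.
\end{itemize}
\end{theorem}

Kripke models play no part in the proof, but the same reasoning applies to
them. Together with Theorem~\ref{thm:main}, the next statement yields
Theorems 10 and 14 of \cite{Lorini19} without the finite model property.

\begin{theorem}\label{thm:kripke}
For every $\varphi\in\Lang$,
\begin{itemize}
\item $\models_{\BB}\varphi$ if and only if $\varphi$ is valid in all Kripke
models;
\item $\models_{\CB}\varphi$ if and only if $\varphi$ is valid in all
reflexive Kripke models.
\end{itemize}
\end{theorem}

An example shows what any proof of Theorem~\ref{thm:main} has to deal with.
Let $n=1$ and
\[
\chi=\Diamond_1p\wedge\Box_1\Diamond_1p .
\]
This formula holds in $(B,\{B\})$ for $B=(\emptyset,\{p\})$. The belief base
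constructed for $\chi$ in \cite[Appendix A.2]{Lorini19} consists, in our
notation, of the formulas $\neg q\wedge\Box_1\neg q\wedge\Box_1\Box_1\neg q$
for $q\neq p$, and of one disjunction that has a disjunct of the form
$p\wedge\Box_1\beta$. The MBB $(\Lang,\{p\})$ satisfies all of them under
$\Vdash$, so it is an alternative. It has no alternative of its own. Hence
$\chi$ fails at the constructed point of the universal context, and the
bisimulation asserted there does not exist.

The same formula shows that infinite belief bases such as $B_i^*$ cannot be
avoided. Suppose that $B_1$ is finite and $(B,\BB)\models\Diamond_1p$. Take an
alternative $B'$ of $B$ and an atom $q$ not occurring in $B_1$, and add
$q\wedge\neg q$ to $B_1'$. No letter occurring in $B_1$ changes its value. The
result is therefore an alternative of $B$ which has no alternative, so
$(B,\BB)\not\models\chi$.

\section{Only believing}\label{sec:only}

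Theorem 26 of \cite{Lorini19} states a further equivalence, between the
universal context and belief structures in the style of \cite{FHV}, for a
language extended with operators $\nabla_i$. We do not reprove it, because it
is false as stated. Nothing else in this paper depends on this section.

Belief bases remain subsets of $\Lang$. The new clause is that
$(B,\Cxt)\models\nabla_i\varphi$ if $(B',\Cxt)\models\varphi$ for every
$B'\in\Cxt$ that is not an $i$-alternative of $B$. The `only believing'
formula $\mathsf{O}_i\varphi=\Box_i\varphi\wedge\nabla_i\neg\varphi$ then says
that the $i$-alternatives in the context are exactly its $\varphi$-states.

We recall belief structures from \cite[Section 5]{Lorini19}, writing sets for
characteristic functions. Let $Z_0=2^{\Atm}$ and
$Z_{k+1}=Z_k\times(2^{Z_k})^n$.

\begin{definition}[Belief structure]
A belief structure is a sequence $f=(f_0,f_1,\ldots)$ with $f_0\in Z_0$ and
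$f_k(i)\subseteq Z_{k-1}$ for $k\geq1$ and $i\in\Agt$. It is coherent if each
$f_k(i)$ is the image of $f_{k+1}(i)$ under the projection $Z_k\to Z_{k-1}$.
It is correct if each $f_k(i)$ contains $(f_0,\ldots,f_{k-1})$.
\end{definition}

A tuple $(f_0,\ldots,f_k)$ satisfies $p$ if $p\in f_0$. It satisfies
$\Box_i\varphi$ if $\varphi$ holds throughout $f_k(i)$, and $\nabla_i\varphi$
if $\varphi$ holds throughout $Z_{k-1}\setminus f_k(i)$. The structure $f$
satisfies a formula of modal depth $d$ if $(f_0,\ldots,f_d)$ does.

The claim in question is that $\BB$ (resp.\ $\CB$) has the same validities in
the extended language as the coherent (resp.\ coherent and correct) belief
structures. One formula refutes both parts.

\begin{proposition}\label{prop:only}
Let $\theta=p\wedge\Box_1p$. Then,
\begin{itemize}
\item $\models_{\BB}\neg\mathsf{O}_1\theta$ and
$\models_{\CB}\neg\mathsf{O}_1\theta$;
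\item some coherent and correct belief structure satisfies
$\mathsf{O}_1\theta$.
\end{itemize}
\end{proposition}

The reason is that a set of alternatives is closed under pointwise limits of
truth assignments, whereas the set of $\theta$-states is not. Halpern \&
Lakemeyer \cite[Section 3]{HL} found an obstruction of this kind for only
knowing in the canonical model of K45$^n$.

\section{Model checking}\label{sec:mc}

In the model checking problem of \cite[Section 6]{Lorini19}, the input
consists of $\varphi,\alpha\in\Lang$ and an MBB $B$ whose components are all
finite. The question is whether $(B,\BB_\alpha)\models\varphi$, where
$\BB_\alpha=\{B'\in\BB:B'\Vdash\alpha\}$. Its lower bound is obtained there by
encoding quantified Boolean formulas. It can instead be inherited from modal
logic, along the lines of \cite[Proposition 16]{Lorini19}.

Let $B^\emptyset$ be the MBB whose components are all empty. Every MBB is a
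$1$-alternative of $B^\emptyset$. By Theorem~\ref{thm:kripke}, it follows that
$(B^\emptyset,\BB)\models\Box_1\varphi$ exactly when $\varphi$ is valid in all
Kripke models. Ladner \cite{Ladner} proved that the latter problem is
PSPACE-complete already for one agent. Hence $\varphi\mapsto\Box_1\varphi$ is
the required reduction.

\begin{theorem}
Model checking for $\Lang$ is PSPACE-hard, even when $\alpha=\top$ and
$B=B^\emptyset$.
\end{theorem}

\section{Conclusion}\label{sec:concl}

We have derived both cases of the universal context theorem from one lemma.
The witness $B^*$ does not depend on the formula under consideration, so the
theorem extends to satisfiability of arbitrary subsets of $\Lang$. In the
terms of modal logic, the explanation is that the canonical model of a normal
logic $\Lambda$ is already a generated submodel of the universal context: its
worlds are the MBBs $B$ with $B\Vdash\Lambda$, and its relations are the
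$\mathcal{R}_i$. For `only believing', Proposition~\ref{prop:only} shows that
the logic of the universal context differs from that of belief structures. We
have not tried to axiomatize it.

\appendix

\section{Proofs}

The main theorem needs only Sections~\ref{app:key} and~\ref{app:transfer}.

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

\begin{proof}
We use induction on $\varphi$, simultaneously for all $B$ with
$B\Vdash\Lambda$. The two relations have the same clauses for atoms, $\neg$
and $\wedge$. So let $\varphi=\Box_i\psi$.

For each $\lambda\in\Lambda$, rule (RK) with $k=0$ gives
$\Box_i\lambda\in\Lambda$, whence $\lambda\in B_i$. Thus
$\Lambda\subseteq B_i$. Consequently, every MBB $B'$ with $B'\Vdash B_i$ has
$B'\Vdash\Lambda$, so it lies in $U$ and the induction hypothesis applies to
it. Therefore $(B,U)\models\Box_i\psi$ is equivalent to
\begin{equation}\label{eq:cons}
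B'\Vdash\psi\quad\text{for every MBB $B'$ with }B'\Vdash B_i .
\end{equation}
If $B\Vdash\Box_i\psi$, then $\psi\in B_i$ and \eqref{eq:cons} holds.
Conversely, if \eqref{eq:cons} holds, compactness gives a tautology
$(\alpha_1\wedge\dots\wedge\alpha_k)\to\psi$ with all $\alpha_j\in B_i$. It
belongs to $\Lambda$, so by (RK)
\[
B\Vdash(\Box_i\alpha_1\wedge\dots\wedge\Box_i\alpha_k)\to\Box_i\psi .
\]
Since $B\Vdash\Box_i\alpha_j$ for each $j$, we get $B\Vdash\Box_i\psi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transfer}}\label{app:transfer}

\begin{proof}
Let $(\mathbf{C},U)$ be $(\MM,\BB)$ for the first item and $(\MBC,\CB)$ for
the second. Let $\Lambda$ be the set of formulas valid in $\mathbf{C}$.

We check the hypotheses of Lemma~\ref{lem:key}. Tautologies are valid because
$\models$ treats the connectives classically. Rule (RK) preserves validity: if
$(B,\Cxt)\in\mathbf{C}$, then $(B',\Cxt)\in\mathbf{C}$ for every $B'\in\Cxt$,
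so a valid premise holds at every $i$-alternative in $\Cxt$, and the
conclusion holds at $(B,\Cxt)$. Finally, $B'\Vdash\Lambda$ implies $B'\in U$.
This is trivial for $U=\BB$. For $U=\CB$, every formula
$\Box_i\alpha\to\alpha$ is valid in $\MBC$, and $B'$ satisfies all these
formulas under $\Vdash$ exactly when it is correct.

Now let $(B,\Cxt)\in\mathbf{C}$. The equivalence
\[
(B,\Cxt)\models\varphi\iff B^*\Vdash\varphi
\]
holds for letters by Definition~\ref{def:star}, and hence for all formulas. In
particular $B^*\Vdash\Lambda$. So $B^*\in U$, and by Lemma~\ref{lem:key} the
right-hand side is equivalent to $(B^*,U)\models\varphi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kripke}}

\begin{proof}
Let $U$ be $\BB$ (resp.\ $\CB$), and let $\Lambda$ be the set of formulas
valid in all (resp.\ all reflexive) Kripke models. The set $U$, with the
relations $\mathcal{R}_i$ and with $p$ true at $B$ when $B\Vdash p$, is such a
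Kripke model. Truth at its world $B$ is truth at $(B,U)$. So
$\varphi\in\Lambda$ implies $\models_U\varphi$.

Conversely, $\Lambda$ contains the tautologies, is closed under (RK), and in
the reflexive case contains every $\Box_i\alpha\to\alpha$. So
Lemma~\ref{lem:key} applies to $\Lambda$ and $U$. Suppose that $\varphi$ fails
at a world $w$ of a Kripke model of the relevant class. Let $B$ be the MBB
that gives each letter its truth value at $w$. Then $B\Vdash\Lambda$ and
$B\nVdash\varphi$, so $B\in U$ and $(B,U)\not\models\varphi$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:only}}

\begin{proof}
For the first item, let $U\in\{\BB,\CB\}$ and suppose that
$(B,U)\models\mathsf{O}_1\theta$. This means that, for every $C\in U$, we have
$C\Vdash B_1$ if and only if $(C,U)\models\theta$. For $m\geq1$, let $\pi_m$
be a conjunction of $m$ copies of $p$. Let $D$ be the MBB with empty belief
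bases and $V=\{p\}$, and let $D^m$ result from $D$ by putting $\pi_m$ into the
base of agent $1$. These MBBs are correct, so they lie in $U$.

We have $(D^m,U)\models\theta$, and hence $D^m\Vdash B_1$, for every $m$.
Given $\beta\in B_1$, choose $m$ such that $\Box_1\pi_m$ does not occur in
$\beta$. Since $D$ and $D^m$ agree on every other letter, $D\Vdash\beta$. Thus
$D\Vdash B_1$, and so $(D,U)\models\Box_1p$. But the MBB with all components
empty lies in $U$, is a $1$-alternative of $D$, and falsifies $p$. This is a
contradiction.

For the second item, put $f_0=\{p\}$ and, for every agent $i$,
\begin{align*}
f_1(i)&=\{g_0\in Z_0: p\in g_0\},\\
f_k(i)&=\{(g_0,\ldots,g_{k-1})\in Z_{k-1}:
(g_0,g_1)\text{ satisfies }\theta\}\qquad(k\geq2).
\end{align*}
If $(g_0,g_1)$ satisfies $\theta$, then $p\in g_0$. If $p\in g_0$, then
$(g_0,f_1)$ satisfies $\theta$. Hence $f_2(i)$ projects onto $f_1(i)$. For
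$k\geq2$, the set $f_{k+1}(i)$ projects onto $f_k(i)$ because its last
coordinate is unconstrained. So $f$ is coherent. It is correct because
$p\in f_0$ and $(f_0,f_1)$ satisfies $\theta$. Finally, $\mathsf{O}_1\theta$
has depth $2$, and $f_2(1)$ is exactly the set of elements of $Z_1$ that
satisfy $\theta$. Therefore $f$ satisfies $\mathsf{O}_1\theta$.
\end{proof}

\end{document}
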